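\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{\LARGE \bf Constraint sampling selects low-price equilibria\\ in monotone v-GNE problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone game with shared convex constraints may have a continuum of variational equilibria. A recent method selects the one of minimum norm by combining Tikhonov regularization with a projection onto one randomly drawn, linearized constraint. This paper asks whether the random drawing has a preference of its own among the equilibria. We show that it does: although the method has no dual variables, sampling drives it towards low shadow prices. The outcome is governed by the limiting ratio of the regularization weight to the step size. We identify the selected equilibria and prove mean-square convergence for every ratio above an explicit stability threshold, and also without any regularization when that threshold is zero. In the latter case, the selected equilibria minimize a weighted seminorm of the prices up to a universal factor of two, and exactly if the constraints that carry a price have orthogonal gradients. In particular, adding a constraint that is never active can move the limit from the equilibrium of minimum norm to one of maximum norm.
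\end{abstract}

\section{Introduction}\label{sec:intro}

In a generalized Nash equilibrium problem, selfish players compete for resources whose capacities are described by shared constraints \cite{FK}. The variational equilibria (v-GNEs) are those supported by one vector of shadow prices common to all players \cite{FFP}. If the pseudo-gradient is only monotone, there may be many of them, and an algorithm has to choose. Tatarenko and Hacker \cite{TH} obtain the minimum-norm v-GNE with a purely primal method. It takes a forward step of size $\alpha_k$ with a Tikhonov term of weight $\varepsilon_k$, and then enforces one linearized coupling constraint, drawn at random. In their analysis, the regularization makes the choice and the sampling is a source of error. We ask whether the sampling also makes a choice. Two observations suggest that it does.

The first concerns the prices. All solutions of a convex program have the same Lagrange multipliers, but the prices of a monotone game may vary along its equilibrium set; see \cite{BT} for linear-quadratic instances. Some v-GNEs are thus cheaper than others.

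The second concerns infeasibility. Between two visits to a constraint, the iterates accumulate a violation that scales with $\alpha_k$ and with the prices. Evaluating the pseudo-gradient at these displaced points produces a drift of order $\alpha_k^2$ per iteration, against $\alpha_k\varepsilon_k$ for the Tikhonov term. The theory of random constraint methods \cite{Polyak,Nedic,WB} treats terms of order $\alpha_k^2$ as errors. The closest selection results, in \cite{TH} and earlier in \cite{IJT}, use square-summable step sizes, so that the regularization prevails. The results of \cite{CN} allow $\alpha_k\sim k^{-1/2}$, but bound a gap function at averaged iterates, which does not distinguish between equilibria.

\emph{Contributions.} We determine what the method of \cite{TH} selects, as a function of $\kappa:=\lim_k\varepsilon_k/\alpha_k\in[0,\infty]$.
\begin{enumerate}
\item We define a set $Z_\kappa$ of v-GNEs through a projected Markov chain, and prove that the last iterate converges to it in mean square, under a condition that excludes unstable rotations (Theorem~\ref{thm:main}). For $\kappa>0$, this set is a single point. Neither uniqueness of the prices, nor strict complementarity, nor differentiability of the pseudo-gradient is assumed.
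\item We show that sampling penalizes a weighted seminorm $\sigma$ of the prices (Theorem~\ref{thm:prices}). The points of $Z_0$ minimize $\sigma$ up to a factor $2$, whatever the dimension and the conditioning of the constraints. If the constraints that carry a price have orthogonal gradients, $Z_\kappa$ consists exactly of the v-GNEs minimizing $\kappa\|x\|^2+\sigma(x)^2$.
\item We give a game in which inactive constraints move the limit to a v-GNE of maximum norm (Example~\ref{ex:two}), and one showing that exact minimization can fail without orthogonality (Example~\ref{ex:three}).
\end{enumerate}

The nearest analogue known to us is the implicit regularization of stochastic gradient descent on a manifold of minimizers \cite{BGVV,LWA}, which goes back to \cite{Katz} and also acts on the time scale $\sum_k\alpha_k^2$. It relies on smooth dynamics and curvature, whereas our effect comes from projections and the skew part of the game, and is present for affine data. Bias under sampled constraints is also studied in \cite{LCXX}, for augmented primal--dual dynamics. Our proof borrows the perturbed test functions of stochastic approximation \cite{KY} and the averaging argument behind ergodic theorems for monotone operators, as in \cite{Bianchi}.

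\section{Preliminaries and problem formulation}\label{sec:prelim}

\emph{Notation.} $\Pi_B$ is the Euclidean projection onto a closed convex set $B$, and $[s]_+:=\max\{s,0\}$. For a random vector $w$, we write $\bar w:=\E w$ and $\|w\|_{L^2}:=(\E\|w\|^2)^{1/2}$. The letter $C$ denotes finite constants that may change from line to line. We use two elementary facts.
\begin{enumerate}
\item[(F1)] If $g$ is convex and differentiable and $g(x)=g(y)+\inner{\nabla g(y)}{x-y}$, then $\nabla g(x)=\nabla g(y)$, because $x$ minimizes $g-\inner{\nabla g(y)}{\cdot}$.
\item[(F2)] If $r$ is a nonnegative combination of some vectors from a fixed finite family, the coefficients can be chosen at most $C\|r\|$, by Carath\'eodory's theorem.
\end{enumerate}

\subsection{Generalized Nash equilibrium problems}

Player $\nu\in\{1,\ldots,n\}$ controls $x_\nu\in\R$ and has a cost $J_\nu$, convex and differentiable in $x_\nu$. The pseudo-gradient is $F:=(\partial J_\nu/\partial x_\nu)_\nu$. The coupling constraints are $g_i(x)\le0$, $i\in\cM:=\{1,\ldots,m\}$. The local constraints form a compact box $A$, which we describe by $2n$ further, affine, inequalities $g_j(x)\le0$, $j\in\cL$. The feasible set is $S:=\{x: g_j(x)\le0,\ j\in\cM\cup\cL\}$.

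\begin{assumption}[Standing assumptions]\label{ass}\leavevmode
\begin{enumerate}
\item[(A1)] $F$ is continuous and monotone on an open set containing $A$;
\item[(A2)] each $g_i$ is convex and differentiable on $\R^n$;
\item[(A3)] either some $\tilde x\in A$ satisfies $g_i(\tilde x)<0$ for all $i\in\cM$, or all $g_i$ are affine and $S\ne\emptyset$.
\end{enumerate}
\end{assumption}

In \cite{TH}, (A1) is required only on $A$, and (A3) lists the two cases in which the error bound assumed there is verified. By (A2), each $\nabla g_i$ is continuous.

\subsection{Variational equilibria and their prices}

A v-GNE is a point $z\in S$ with $\inner{F(z)}{x-z}\ge0$ for all $x\in S$. By Minty's lemma, it is equivalent to require $\inner{F(x)}{x-z}\ge0$ for all $x\in S$. The set $Z^\star$ of v-GNEs is nonempty, convex and compact \cite[Ch.~2]{FP}, and we let $x^\dagger:=\Pi_{Z^\star}(0)$.

The set $\Lambda(z)$ of \emph{price vectors} at $z\in S$ consists of all $\lambda\in\R_+^{\cM\cup\cL}$ with
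\[
F(z)+\textstyle\sum_j\lambda_j\nabla g_j(z)=0,\qquad \lambda_jg_j(z)=0\ \ \forall j.
\]
By (A3), $z\in Z^\star$ if and only if $\Lambda(z)\neq\emptyset$ \cite[Sec.~28]{Rock}. Constraint $j$ is \emph{priced} if $\lambda_j>0$ for some $z\in Z^\star$ and $\lambda\in\Lambda(z)$. Let $\cP$ be the set of priced constraints, and let
\[
Y:=\{x\in S:\inner{F(x)}{x-z}=0\ \ \forall z\in Z^\star\}.
\]
The two descriptions of a v-GNE show that $Z^\star\subseteq Y$. The next lemma, proved in the Appendix, is a counterpart for games of Mangasarian's description of the solutions of a convex program \cite{Mang}.

\begin{lemma}\label{lem:structure}\leavevmode
\begin{enumerate}
\item For $j\in\cP$, $g_j$ vanishes on $Y$, $\nabla g_j$ has a constant value $d_j$ on $Y$, and $\inner{d_j}{\cdot}$ is constant on $Y$.
\item If a probability measure $\mu$ on $Y$ has mean $\bar x\in Z^\star$, then $\int F\,d\mu=F(\bar x)$. In particular, $F$ is affine on $Z^\star$.
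\item Some $\hat z\in Z^\star$ has a price vector that is positive on all of $\cP$.
\end{enumerate}
\end{lemma}

\subsection{Problem statement}

Let the indices $i_k\in\cM$ be independent, with $\mathbb P(i_k=i)=p_i>0$, and let $H_i(y):=\{x:g_i(y)+\inner{\nabla g_i(y)}{x-y}\le0\}$. Starting from $x^0\in A$, the method of \cite[Alg.~1]{TH} is
\begin{equation}\label{eq:alg}
\begin{aligned}
y^k&=x^k-\alpha_k\big(F(x^k)+\varepsilon_kx^k\big),\\
x^{k+1}&=\Pi_{A\cap H_{i_k}(y^k)}(y^k).
\end{aligned}
\end{equation}
Throughout, $\alpha_k>0$ and $\varepsilon_k\ge0$ are nonincreasing, tend to zero, and satisfy
\begin{equation}\label{eq:step}
\frac{\alpha_{k+1}}{\alpha_k}\to1,\quad \sum_k\alpha_k(\alpha_k+\varepsilon_k)=\infty,\quad \frac{\varepsilon_k}{\alpha_k}\to\kappa
\end{equation}
for some $\kappa\in[0,\infty]$. The choice $\varepsilon_k\equiv0$ is allowed.

\begin{problem}\label{prob}
Determine the v-GNEs selected by~\eqref{eq:alg} in terms of the game, of $\kappa$ and of $(p_i)_{i\in\cM}$.
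\end{problem}

\subsection{Linearization at the equilibria}

Let $V:=\operatorname{span}\{d_j:j\in\cP\}$, so that $F(Z^\star)\subseteq V$. For $i\in\cM$, let $\cP_i:=\cP\cap(\{i\}\cup\cL)$ and
\[
T_i:=\{w\in V:\inner{d_j}{w}\le0\ \ \forall j\in\cP_i\},\quad T:=\textstyle\bigcap_iT_i.
\]
The polar $T_i^\circ$ of $T_i$ in $V$ is the cone generated by $\{d_j:j\in\cP_i\}$, and we denote its span by $V_i$. The normal displacement $\pi(x):=\Pi_V(x-z)$ does not depend on $z\in Z^\star$ and vanishes on $Y$, by Lemma~\ref{lem:structure}. Convexity of the $g_j$ gives $\pi(S)\subseteq T$.

On $T$, we have $\inner{F(z)}{w}\ge0$ for all $z\in Z^\star$, and $\inner{F(\hat z)}{w}>0$ unless $w=0$. Let $Z^t:=(1-t)Z^\star+t\hat z$ for $t\in(0,1]$. Since $F$ is affine on $Z^\star$, comparing $w$ with $\Pi_T(w)$ yields $\gamma>0$ such that
\begin{equation}\label{eq:sharp}
\inner{F(z)}{w}\ge t\gamma\|w\|-C\dist(w,T)
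\end{equation}
for all $t\in(0,1]$, $z\in Z^t$ and $w\in V$.

Two quantities enter our results. The first is the \emph{sampling variance} at $z\in Z^\star$,
\begin{equation}\label{eq:sigma}
\sigma(z)^2:=\min_{\substack{\zeta_i\in T_i^\circ\\ \sum_ip_i\zeta_i=-F(z)}}\ \sum_{i\in\cM}p_i\|F(z)+\zeta_i\|^2 .
\end{equation}
It is finite because $\Lambda(z)\neq\emptyset$, and lower semicontinuous because the objective is coercive and the cones are closed. It measures the size of the prices: if no local constraint is priced, then
\begin{equation}\label{eq:sigma2}
\sigma(z)^2=\min_{\lambda\in\Lambda(z)}\sum_{i\in\cP}\frac{\lambda_i^2\|d_i\|^2}{p_i}-\|F(z)\|^2 .
\end{equation}
For $p_i=1/m$, this lies between $m-|\cP|$ and $m$ times the least squared norm of the normalized prices $(\lambda_i\|d_i\|)_{i\in\cP}$.

The second is the \emph{rotation modulus}
\[
\omega:=\sup_{x\in Y\setminus Z^\star}\frac{\dist(F(x),V)}{\dist(x,Z^\star)}\in[0,\infty],
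\]
with $\omega:=0$ if $Y=Z^\star$. If $F$ is Lipschitz continuous, $\omega$ is at most its Lipschitz constant.

\section{Main results}\label{sec:main}

\subsection{The selection rule}

Extend the indices to a two-sided independent sequence $(i_k)_{k\in\mathbb Z}$, and let $\theta$ be the shift. For a function $h$ of this sequence, write $h_k:=h\circ\theta^k$. Let $\mathcal H$ be the Hilbert space of square-integrable $V$-valued functions of $(i_k)_{k<0}$. We call $(z,w)\in Z^\star\times\mathcal H$ a \emph{stationary pair} if
\begin{equation}\label{eq:chain}
w_{k+1}=\Pi_{T_{i_k}}\big(w_k-F(z)\big)\quad\text{a.s.}
\end{equation}
For $\kappa<\infty$ and $x\in A$, let
\[
\Phi_{z,w}(x):=\kappa\inner{z}{x-z}-\inner{\bar w}{F(x)-F(z)}.
\]
This function is affine on $Z^\star$ and vanishes at $z$. The \emph{selected set} is
\begin{multline}\label{eq:Zk}
Z_\kappa:=\{x\in Z^\star:\ \Phi_{z,w}(x)\le0\\ \text{for every stationary pair }(z,w)\},
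\end{multline}
and we put $Z_\infty:=\{x^\dagger\}$.

The following heuristic motivates~\eqref{eq:Zk}; it is not used in the proofs. Near $z$, one expects $x^k\approx z+\alpha_kw_k$, so that, for smooth $F$, the mean forward step contains the extra term $-\alpha_k^2(\kappa z+F'(z)\bar w)$. For $x\in Z^\star$, the symmetric part of $F'(z)$ annihilates $x-z$. The inner product of the extra term with $x-z$ is therefore $-\alpha_k^2\Phi_{z,w}(x)$, and $Z_\kappa$ consists of the points from which this drift never leads away.

\subsection{Auxiliary results}

We start with the feasibility estimate of \cite{TH}.

\begin{lemma}[{\cite[Lemmas 1 and 5]{TH}}]\label{lem:feas}
The iterates satisfy $\E[\dist(x^k,S)^2]\le C\alpha_k^2$.
\end{lemma}

It is stated there for $\varepsilon_k>0$, but the proof uses the forward step only through $\|y^k-x^k\|\le C\alpha_k$, and so covers $\varepsilon_k\ge0$. We also need its conic counterpart. For $y\in V$, we have $\dist(\Pi_{T_i}(y),T)^2\le\dist(y,T)^2-\dist(y,T_i)^2$, and Hoffman's bound \cite{Hoffman} gives $\dist(y,T)\le C\max_i\dist(y,T_i)$. Hence, for some $q\in[0,1)$,
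\begin{equation}\label{eq:contr}
\textstyle\sum_ip_i\dist(\Pi_{T_i}(y),T)^2\le q^2\dist(y,T)^2 .
\end{equation}

In the rest of this subsection, $\kappa<\infty$. For a stationary pair, write $f:=F(z)$ and $\rho_k:=w_k-f-w_{k+1}$. By Moreau's decomposition, $\rho_k\in T_{i_k}^\circ$ and $\|w_k-f\|^2=\|w_{k+1}\|^2+\|\rho_k\|^2$. Stationarity then gives
\begin{equation}\label{eq:energy}
\begin{gathered}
\E\rho_0=-f,\qquad \E\|\rho_0\|^2=\|f\|^2-2\inner{\bar w}{f},\\
\E\|w_1-w_0\|^2=\E\|\rho_0+f\|^2=-2\inner{\bar w}{f}.
\end{gathered}
\end{equation}
For a second pair $(z',w')$, firm nonexpansiveness of the projection reads
\[
\|w_1-w_1'\|^2+\|\rho_0-\rho_0'\|^2\le\|w_0-w_0'-(f-f')\|^2 .
\]
Taking expectations, $2\inner{\bar w-\bar w'}{f-f'}\le-\E\|\rho_0-\rho_0'+f-f'\|^2$. Since $\rho_0-\rho_0'\in V_{i_0}$, we obtain the monotonicity inequality
\begin{multline}\label{eq:mono}
\Phi_{z,w}(z')+\Phi_{z',w'}(z)\\ \le-\kappa\|z-z'\|^2-\tfrac12\textstyle\sum_ip_i\dist(f-f',V_i)^2 .
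\end{multline}

\begin{lemma}[Stationary pairs]\label{lem:exist}
Let $t\in(0,1]$, let $B\subseteq Z^t$ be nonempty, convex and compact, and let $\psi:B\to\R^n$ be continuous. There is a stationary pair with $z\in B$ and
\[
\Phi_{z,w}(x)+\inner{\psi(z)}{x-z}\ge0\quad\forall x\in B.
\]
In particular, every $z\in Z^t$ belongs to a stationary pair.
\end{lemma}

\begin{proof}
\emph{Step 1.} The map $R_zw:=[\Pi_{T_{i_0}}(w-F(z))]\circ\theta^{-1}$ is nonexpansive on $\mathcal H$, and $\|R_zw-R_{z'}w\|_{L^2}\le\|F(z)-F(z')\|$. For $\beta\in(0,1)$, the contraction $\beta R_z$ thus has a unique fixed point $w=w^\beta(z)$, continuous in $z$. It satisfies $\|w\|\le\|f\|/(1-\beta)$ a.s., where $f=F(z)$, because $\beta R_z$ preserves this bound.

\emph{Step 2.} Since $T$ is a cone and $w_0$ is independent of $i_0$, \eqref{eq:contr} gives
\[
\|\dist(w,T)\|_{L^2}\le q\big(\|\dist(w,T)\|_{L^2}+\|f\|\big),
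\]
so that $\|\dist(w,T)\|_{L^2}\le C$. Moreover, $\|w_1\|\le\|w_0-f\|$, and Taylor's formula yields
\[
\|w_1\|^3\le\|w_0\|^3-3\|w_0\|\inner{f}{w_0}+C(1+\|w_0\|).
\]
Taking expectations and using~\eqref{eq:sharp}, we get $t\gamma\|w\|_{L^2}^2\le C(1+\|w\|_{L^2})$. Hence $w^\beta(z)$ is bounded in $\mathcal H$, uniformly in $\beta$ and $z\in B$.

\emph{Step 3.} Write $F(x)-F(z)=M(x-z)$ on $Z^\star$. The variational inequality on $B$ with the continuous operator $z\mapsto\kappa z-M^\top\E w^\beta(z)+\psi(z)$ has a solution $z^\beta$. Along a sequence $\beta\to1$, we have $z^\beta\to z$, the points $w^\beta:=w^\beta(z^\beta)$ converge weakly to some $w$, and $\|w^\beta-R_zw^\beta\|_{L^2}\to0$. By Browder's demiclosedness principle \cite[Ch.~4]{BC}, a weak limit of approximate fixed points of a nonexpansive map is a fixed point, so $w=R_zw$. The inequality passes to the limit since $\E w^\beta\to\bar w$. The last claim is the case $B=\{z\}$.
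\end{proof}

We call a sequence of stationary pairs $(z^l,w^l)$ a \emph{certificate} for $x^\star$ if $z^l\to x^\star$ and $\Phi_{z^l,w^l}\ge-\eta_l$ on $Z^\star$, with $\eta_l\to0$.

\begin{lemma}[Certificates]\label{lem:cert}
The set $Z_\kappa$ is nonempty, convex and compact, and a point belongs to it if and only if it has a certificate.
\end{lemma}

\begin{proof}
Convexity and compactness follow from~\eqref{eq:Zk}. Given a certificate for $x^\star$, \eqref{eq:mono} yields $\Phi_{z,w}(z^l)\le\eta_l$ for every stationary pair, so $x^\star\in Z_\kappa$.

Now fix any $x^\star\in Z^\star$. For $t\le\frac12$, let $(z^t,w^t)$ be given by Lemma~\ref{lem:exist} with $B=Z^t$ and $\psi(z)=\sqrt t(z-x^\star)$. The function
\[
\Psi(x):=\Phi_{z^t,w^t}(x)+\sqrt t\inner{z^t-x^\star}{x-z^t}
\]
satisfies $(1-t)\Psi(x)+t\Psi(\hat z)\ge0$ on $Z^\star$. Applying~\eqref{eq:mono} with a fixed stationary pair at $\hat z$ shows that $\Psi(\hat z)\le C$, uniformly in $t$. Hence $\Psi\ge-Ct$ and $\Phi_{z^t,w^t}\ge-C\sqrt t$ on $Z^\star$. Every cluster point of $z^t$ as $t\to0$ thus has a certificate, and $Z_\kappa\ne\emptyset$.

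It remains to show that $z^t\to x^\star$ if $x^\star\in Z_\kappa$. The midpoint $z:=(x^\star+z^t)/2$ lies in $Z^{t/2}$, so it belongs to a stationary pair $(z,w)$, and $\Phi_{z,w}(z^t)=-\Phi_{z,w}(x^\star)\ge0$. By~\eqref{eq:mono}, $\Phi_{z^t,w^t}(z)\le0$. Therefore $-Ct\le\Psi(z)\le-\frac12\sqrt t\|z^t-x^\star\|^2$.
\end{proof}

\subsection{Prices at the selected equilibria}

The next theorem describes $Z_\kappa$ without reference to the chain~\eqref{eq:chain}.

\begin{theorem}\label{thm:prices}
Let Assumption~\ref{ass} hold and $\kappa<\infty$.
\begin{enumerate}
\item If $\kappa>0$, then $Z_\kappa$ is a single point $x_\kappa$. If $m\ge2$ and the $d_j$, $j\in\cP$, are linearly independent, the prices of the coupling constraints are constant on $Z_0$.
\item For all $x^\star\in Z_\kappa$ and $x\in Z^\star$,
\begin{equation}\label{eq:factor}
\kappa\|x^\star\|^2+\tfrac12\sigma(x^\star)^2\le\kappa\|x\|^2+2\sigma(x)^2 .
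\end{equation}
In particular, $\sigma\le2\min_{Z^\star}\sigma$ on $Z_0$. Moreover, $\|x_\kappa-x^\dagger\|^2\le\sigma(x^\dagger)^2/(2\kappa)$ if $\kappa>0$.
\item If the $d_j$, $j\in\cP$, are nonzero and pairwise orthogonal, each $x\in Z^\star$ has a unique price vector $\lambda(x)$, and
\begin{gather*}
Z_\kappa=\operatorname*{argmin}_{x\in Z^\star}\big\{\kappa\|x\|^2+\sigma(x)^2\big\},\\
\sigma(x)^2=\sum_{i\in\cP\cap\cM}\frac{1-p_i}{p_i}\|d_i\|^2\lambda_i(x)^2 .
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
1) Apply~\eqref{eq:mono} to certificates for $x,x'\in Z_\kappa$. In the limit, $\kappa\|x-x'\|^2=0$ and $F(x)-F(x')\in\bigcap_iV_i$. For $m\ge2$ and independent $d_j$, this intersection is spanned by the $d_j$ with $j\in\cP\cap\cL$, so only the local prices can differ.

2) Let $(z,w)$ be a stationary pair and $s:=\|w_1-w_0\|_{L^2}$. The vectors $\E[\rho_0\mid i_0=i]$ are feasible in~\eqref{eq:sigma}, so $\sigma(z)\le s$ by~\eqref{eq:energy} and Jensen's inequality. Let $(\zeta_i)$ attain $\sigma(x)$. Since $w_0$ is independent of $i_0$, $\inner{\zeta_{i_0}}{w_1}\le0$ and $\E[w_0-w_1]=0$,
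\begin{align*}
-\inner{\bar w}{F(x)}&=\E\inner{\zeta_{i_0}}{w_0}\\
&\le\E\inner{\zeta_{i_0}+F(x)}{w_0-w_1}\le\sigma(x)s .
\end{align*}
With $\inner{\bar w}{F(z)}=-s^2/2$, this gives
\begin{equation}\label{eq:Phiup}
\Phi_{z,w}(x)\le\kappa\inner{z}{x-z}+\sigma(x)s-\tfrac12s^2 .
\end{equation}
As $\sigma(x)s\le\sigma(x)^2+s^2/4$, the right-hand side is at most $\frac\kappa2(\|x\|^2-\|z\|^2)+\sigma(x)^2-\frac14\sigma(z)^2$. Passing to the limit along a certificate for $x^\star$ proves~\eqref{eq:factor}, by lower semicontinuity of $\sigma$. For $x=x^\dagger$, the right-hand side of~\eqref{eq:Phiup} is also at most $-\kappa\|z-x^\dagger\|^2+\frac12\sigma(x^\dagger)^2$, because $\inner{x^\dagger}{z-x^\dagger}\ge0$. The same limit gives the last claim.

3) Here $\lambda_j(x)=-\inner{F(x)}{d_j}/\|d_j\|^2$, $j\in\cP$, is affine on $Z^\star$. In~\eqref{eq:sigma}, the component of $\zeta_i$ along $d_i$ must be $\lambda_id_i/p_i$, and the local components are best chosen independent of $i$. This gives the formula for $\sigma$.

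Let $L_i:=\min\{l\ge0:i_{-1-l}=i\}$ count the draws since the last visit to $i$. It is geometric with mean $(1-p_i)/p_i$. For $z\in Z^\star$, the vector $w:=\sum_{i\in\cP\cap\cM}L_i\lambda_i(z)d_i$ solves~\eqref{eq:chain}: subtracting $F(z)$ adds $\lambda_j(z)d_j$ for each $j\in\cP$, and the projection deletes the components with $j\in\cP_{i_k}$. For this pair, $2\Phi_{z,w}(x)$ is the derivative of $\Theta:=\kappa\|\cdot\|^2+\sigma^2$ at $z$ in the direction $x-z$. A minimizer of $\Theta$ thus has a constant certificate. Conversely, if $x^\star\in Z_\kappa$, then~\eqref{eq:Zk} shows that $\Theta$ is nonincreasing along every segment of $Z^\star$ ending at $x^\star$.
\end{proof}

\subsection{Asymptotic averages}

We now return to the iterates. Let $G_k:=F(x^k)+\varepsilon_kx^k$ and
\[
r_k:=\frac{y^k-x^{k+1}}{\alpha_k},\qquad v_k:=\frac{x^{k+1}-x^k}{\alpha_k}=-G_k-r_k .
\]
Since $S\subseteq A\cap H_{i_k}(y^k)$, we have $\alpha_k\|r_k\|\le\dist(y^k,S)$. By Lemma~\ref{lem:feas}, $r_k$ and $v_k$ are thus bounded in $L^2$. Expanding squares gives, for every $u$,
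\begin{multline}\label{eq:basic}
\frac{\|x^{k+1}-u\|^2-\|x^k-u\|^2}{2\alpha_k}=-\inner{G_k}{x^k-u}\\
-\inner{r_k}{x^{k+1}-u}+\frac{\alpha_k}{2}\big(\|G_k\|^2-\|r_k\|^2\big).
\end{multline}
The optimality conditions of the projection in~\eqref{eq:alg} provide $\lambda^k\ge0$, supported on $\{i_k\}\cup\cL$, such that
\begin{equation}\label{eq:mult}
\begin{gathered}
r_k=\textstyle\sum_j\lambda_j^k\nabla g_j(y^k),\\
\inner{r_k}{x^{k+1}-u}=\textstyle\sum_j\lambda^k_jD_j(y^k,u),
\end{gathered}
\end{equation}
where $D_j(y,u):=-g_j(y)-\inner{\nabla g_j(y)}{u-y}\ge-g_j(u)$. In particular, $\inner{r_k}{x^{k+1}-u}\ge0$ for $u\in S$. We can take $\|\lambda^k\|\le C\|r_k\|$. In the affine case, this is (F2). In the other case of (A3), $u=\tilde x$ in~\eqref{eq:mult} bounds $\lambda^k_{i_k}$, and (F2) then bounds the remaining entries.

We average with weights adapted to the slow drift. Let $\tau_k:=\alpha_k^2$ if $\kappa<\infty$ and $\tau_k:=\alpha_k\varepsilon_k$ otherwise, so that $\sum_k\tau_k=\infty$. Fix $c>0$ and a free ultrafilter $\mathcal U$ on $\mathbb N$; the latter only replaces repeated extractions of subsequences. With $\Gamma_k:=\prod_{l<k}(1+c\tau_l)\to\infty$, define, for integrable $b_k$,
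\[
\Av[b_k]:=\lim_{K\to\mathcal U}\frac1{\Gamma_K}\sum_{k<K}c\tau_k\Gamma_k\,\E b_k\in[-\infty,\infty].
\]
The weights sum to $1-1/\Gamma_K$. Thus $\Av$ is monotone, is linear where finite, and equals $\lim_k\E b_k$ when this limit exists. If $\E b_k$ is bounded, telescoping $\Gamma_k\E b_k$ gives
\begin{equation}\label{eq:tele}
\lim_{K\to\mathcal U}\E b_K=\Av[b_{k+1}]+\frac1c\,\Av\Big[\frac{b_{k+1}-b_k}{\tau_k}\Big].
\end{equation}
This identity will turn bounds on averages into bounds on the last iterate.

By the Riesz theorem, there is a probability measure $\mu$ on $A$ with $\Av[\phi(x^k)]=\int\phi\,d\mu$ for all continuous $\phi$. We denote its mean by $\bar x$. The same formula holds with $y^k$ or $x^{k+1}$ in place of $x^k$, since the differences vanish in $L^2$.

We call $(b_k)$ \emph{negligible} if it is bounded in $L^2$ and $\Av[\|b_k\|]=0$. By the Cauchy--Schwarz inequality, if a continuous $\phi$ vanishes on $\supp\mu$, the product of $\phi(y^k)$ or $\phi(x^{k+1})$ with an $L^2$-bounded sequence is negligible.

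\begin{lemma}[Averaging rules]\label{lem:rules}
Let $h$ be an integrable function of $(i_k)_{k\in\mathbb Z}$ and let $\phi$ be continuous.
\begin{enumerate}
\item If $\E b_k$ is bounded, then $\Av[(b_{k+1}-b_k)/\alpha_k]=0$.
\item $\Av[\phi(x^k)h_k]=\E h\int\phi\,d\mu$.
\item If $h\in L^2$ and $(b_k)$ is negligible, then $\Av[\|b_k\||h_k|]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) The sequence $\beta_k:=\tau_k/\alpha_k$ decreases to zero, and
\[
\frac{b_{k+1}-b_k}{\alpha_k}=\frac{\beta_{k+1}b_{k+1}-\beta_kb_k}{\tau_k}+\frac{\beta_k-\beta_{k+1}}{\tau_k}\,b_{k+1}.
\]
By~\eqref{eq:tele}, applied to $\beta_kb_k$ and to $\beta_k$, both fractions on the right have average zero. The second is deterministic and nonnegative, so its product with $b_{k+1}$ has average zero too.

2) By density in $L^1$, we may assume that $h$ depends only on $i_{-N},\ldots,i_N$. Then $h_k$ is bounded and independent of $x^{k-N}$, and $\E|\phi(x^k)-\phi(x^{k-N})|\to0$.

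3) We have $\E[\|b_k\||h_k|]\le N\E\|b_k\|+C\|h\mathbf 1_{|h|>N}\|_{L^2}$. Average and let $N\to\infty$.
\end{proof}

The next lemma shows that, on average, the nonlinear constraints act like the fixed cones $T_i$.

\begin{lemma}[First-order balance]\label{lem:first}\leavevmode
\begin{enumerate}
\item $\supp\mu\subseteq Y$, $\bar x\in Z^\star$ and $\int F\,d\mu=F(\bar x)$.
\item With $\hat r_k:=\sum_{j\in\cP}\lambda_j^kd_j\in T_{i_k}^\circ$, the sequence $r_k-\hat r_k$ is negligible.
\item $\Av[\inner{\psi(x^k)}{r_k+F(x^k)}]=0$ for every continuous $\psi:A\to V$.
\item If $\omega=0$, then $\supp\mu\subseteq Z^\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Lemma~\ref{lem:feas} gives $\supp\mu\subseteq S$. Averaging~\eqref{eq:basic} with Lemma~\ref{lem:rules}(1), we get
\begin{equation}\label{eq:bal}
\int\inner{F(x)}{x-u}\,d\mu+\Av[\inner{r_k}{x^{k+1}-u}]=0 .
\end{equation}
For $u\in S$, the second term is nonnegative, so monotonicity yields $\inner{F(u)}{\bar x-u}\le0$. Hence $\bar x\in Z^\star$. For $u\in Z^\star$, the integrand is nonnegative on $S$, so both terms of~\eqref{eq:bal} vanish. Thus $\supp\mu\subseteq Y$, and Lemma~\ref{lem:structure}(2) applies.

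2) Taking $u=\bar x$ and using~\eqref{eq:mult}, we find $\Av[\lambda_j^kD_j(y^k,\bar x)]=0$ for every $j$. In particular, $\bar\lambda_j:=\Av[\lambda_j^k]$ satisfies $\bar\lambda_jg_j(\bar x)=0$. If $D_j(y,\bar x)=0$, then $g_j(\bar x)=0$, and $\nabla g_j(y)=\nabla g_j(\bar x)$ by (F1). As $y^k$ stays in a compact set, for each $\delta>0$ there is therefore $C_\delta$ with
\[
\|\nabla g_j(y^k)-\nabla g_j(\bar x)\|\le\delta+C_\delta D_j(y^k,\bar x).
\]
Multiplying by $\lambda_j^k$, averaging and letting $\delta\to0$ shows that $r_k-\sum_j\lambda_j^k\nabla g_j(\bar x)$ is negligible. Since $\Av[v_k]=0$ by Lemma~\ref{lem:rules}(1), we obtain $F(\bar x)+\sum_j\bar\lambda_j\nabla g_j(\bar x)=0$, i.e., $\bar\lambda\in\Lambda(\bar x)$. Hence $\bar\lambda_j=0$ for $j\notin\cP$, and the terms with $j\notin\cP$ are negligible as well.

3) By uniform approximation, we may take $\psi$ Lipschitz. For $b_k:=\inner{\psi(x^k)}{\pi(x^k)}$, the quotient $(b_{k+1}-b_k)/\alpha_k$ differs from $\inner{\psi(x^k)}{v_k}$ by at most $C\|v_k\|\|\pi(x^{k+1})\|$. This is negligible because $\pi$ vanishes on $Y$. Now use Lemma~\ref{lem:rules}(1) and $\varepsilon_k\to0$.

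4) Apply 3) to $\psi=\phi u$ with $\phi\ge0$ and $u\in T$. Since $\inner{u}{\hat r_k}\le0$, we get $\int\phi\inner{u}{F}\,d\mu\ge0$. So, for $x\in\supp\mu$, we have $\inner{u}{F(x)}\ge0$ for all $u\in T$, and also $F(x)\in V$ because $\omega=0$. By Farkas' lemma, $-F(x)$ is a nonnegative combination of the $d_j$, $j\in\cP$. By Lemma~\ref{lem:structure}(1), $\Lambda(x)\ne\emptyset$.
\end{proof}

For $\kappa<\infty$, the selection is decided at the next order. Let $\xi_k:=\pi(x^k)/\alpha_k$ and, for $z\in Z^\star$,
\[
Q_k(z):=-\inner{F(z)}{\xi_k}+\tfrac12\|F(x^k)\|^2-\tfrac12\|r_k\|^2 .
\]
Monotonicity gives $\inner{F(x^k)}{x^k-z}\ge\alpha_k\inner{F(z)}{\xi_k}$. Dividing~\eqref{eq:basic} by $\alpha_k$, we obtain
\begin{multline}\label{eq:slow}
\frac{\|x^{k+1}-z\|^2-\|x^k-z\|^2}{2\tau_k}\\ \le Q_k(z)-\kappa\inner{x^k}{x^k-z}+o(1),
\end{multline}
where $o(1)$ is deterministic and uniform in $z\in Z^\star$. For $z=\hat z$, the left-hand side has a finite average by~\eqref{eq:tele}, so $\Av[\inner{F(\hat z)}{\xi_k}]<\infty$. Since $\dist(\xi_k,T)\le\dist(x^k,S)/\alpha_k$, \eqref{eq:sharp} and Lemma~\ref{lem:feas} yield the first of the relations
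\begin{equation}\label{eq:xi}
\begin{gathered}
\Av[\|\xi_k\|]<\infty,\\
|Q_k(z)-Q_k(z')|\le\|F(z)-F(z')\|\,\|\xi_k\|,
\end{gathered}
\end{equation}
and the second is immediate. The key step is to bound $Q_k$ by running a stationary chain with the same indices as the algorithm.

\begin{lemma}[Second-order balance]\label{lem:second}
Let $\kappa<\infty$, let $(z,w)$ be a stationary pair, $f:=F(z)$, and
\[
e_k:=r_k+\Pi_VF(x^k)+w_{k+1}-w_k .
\]
Then, for every Lipschitz $\phi\ge0$ and $\phi_k:=\phi(x^k)$,
\begin{multline*}
\Av\big[\phi_k\big(Q_k(z)+\tfrac12\|e_k\|^2\big)\big]\\
\le\int\phi\,\big(\inner{\bar w}{F-f}+\tfrac12\dist(F,V)^2\big)\,d\mu .
\end{multline*}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $b_k:=\phi_k\inner{w_k}{\pi(x^k)}$. As $w_{k+1}-w_k=-f-\rho_k$, the quotient $(b_{k+1}-b_k)/\alpha_k$ differs from
\[
\phi_k\big(-\inner{f+\rho_k}{\xi_k}+\inner{w_{k+1}}{v_k}\big)
\]
by at most $C\|v_k\|\|\pi(x^{k+1})\|\|w_{k+1}\|$. By Lemma~\ref{lem:rules}(1) and (3), the displayed expression has average zero. Using $v_k=-G_k-r_k$ and $\rho_k+w_{k+1}=w_k-f$, we rewrite this as
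\begin{multline}\label{eq:four}
\Av[-\phi_k\inner{f}{\xi_k}]=\Av\big[\phi_k\big(\inner{\rho_k}{\xi_k+v_k}+\inner{w_{k+1}}{r_k}\\
+\inner{w_k-f}{G_k}+\inner{\rho_k}{r_k}\big)\big].
\end{multline}

\emph{Step 2.} We show that the first two terms on the right have nonpositive averages. For $j\in\cP_{i_k}$, convexity and $x^{k+1}\in A\cap H_{i_k}(y^k)$ give
\[
\inner{d_j}{y^k-z}\le g_j(y^k)\le\alpha_k\inner{\nabla g_j(y^k)}{r_k}.
\]
Since $\alpha_k\inner{d_j}{\xi_k+v_k}=\inner{d_j}{y^k-z-\alpha_kr_k}$, it follows that $\inner{d_j}{\xi_k+v_k}\le\inner{\nabla g_j(y^k)-d_j}{r_k}$. As $\rho_k\in T_{i_k}^\circ$, (F2) yields
\[
\inner{\rho_k}{\xi_k+v_k}\le C\|\rho_k\|\,\|r_k\|\textstyle\sum_{j\in\cP}\|\nabla g_j(y^k)-d_j\| .
\]
The factor multiplying $\|\rho_k\|$ is negligible, because $\nabla g_j=d_j$ on $Y$. Likewise, $\inner{w_{k+1}}{r_k}\le\|w_{k+1}\|\|r_k-\hat r_k\|$, because $w_{k+1}\in T_{i_k}$. Both upper bounds have average zero by Lemma~\ref{lem:rules}(3).

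\emph{Step 3.} By Lemma~\ref{lem:rules}(2), the third term of~\eqref{eq:four} contributes $\int\phi\inner{\bar w-f}{F}\,d\mu$. For the fourth, we use $2\inner{\rho_k}{r_k}-\|r_k\|^2=\|\rho_k\|^2-\|r_k-\rho_k\|^2$, Lemma~\ref{lem:rules}(2) and~\eqref{eq:energy}. Altogether,
\begin{multline*}
\Av\big[\phi_k\big(Q_k(z)+\tfrac12\|r_k-\rho_k\|^2\big)\big]\\
\le\int\phi\,\big(\inner{\bar w}{F-f}+\tfrac12\|F-f\|^2\big)\,d\mu .
\end{multline*}
With $\Delta:=\Pi_VF-f$, we have $r_k-\rho_k=e_k-\Delta(x^k)$. By Lemmas~\ref{lem:first}(3) and~\ref{lem:rules}(2), $\Av[\phi_k\inner{\Delta(x^k)}{e_k}]=0$. Hence
\[
\Av[\phi_k\|r_k-\rho_k\|^2]=\Av[\phi_k\|e_k\|^2]+\int\phi\|\Delta\|^2d\mu ,
\]
and the claim follows from $\|F-f\|^2=\|\Delta\|^2+\dist(F,V)^2$.
\end{proof}

\subsection{Convergence to the selected v-GNEs}

We can now answer Problem~\ref{prob}. For $\kappa>0$, the Tikhonov term supplies the contraction. For $\kappa=0$, it must come from the sampling, through the term $\|e_k\|^2$ of Lemma~\ref{lem:second}.

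\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\alpha_k>0$ and $\varepsilon_k\ge0$ be nonincreasing null sequences satisfying~\eqref{eq:step}. Suppose that
\[
\kappa=\infty,\quad\text{or}\quad \omega^2<2\kappa<\infty,\quad\text{or}\quad\kappa=\omega=0 .
\]
Then, for every $x^0\in A$, the iterates~\eqref{eq:alg} satisfy
\[
\lim_{k\to\infty}\E\big[\dist(x^k,Z_\kappa)^2\big]=0 .
\]
In particular, if $\omega=0$, this holds for every $\kappa\in[0,\infty]$.
\end{theorem}

\begin{proof}
Let $u_k:=\frac12\E[\dist(x^k,Z_\kappa)^2]$, and choose $\mathcal U$ so that $u_k$ tends to $u^\star:=\limsup_ku_k$ along it. For every $c>0$, \eqref{eq:tele} gives
\begin{equation}\label{eq:master}
u^\star=\frac12\int\dist(x,Z_\kappa)^2d\mu+\frac Wc,
\end{equation}
where $W:=\Av[(u_{k+1}-u_k)/\tau_k]$. Both $\mu$ and $W$ depend on $c$.

\emph{Step 1: $\kappa=\infty$.} Take $c=2$. We have
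\[
\inner{F(x^k)}{x^k-x^\dagger}\ge\inner{F(x^\dagger)}{x^k-x^\dagger}\ge-C\dist(x^k,S).
\]
Divide~\eqref{eq:basic}, with $u=x^\dagger$, by $\varepsilon_k$. Lemma~\ref{lem:feas} and $\alpha_k/\varepsilon_k\to0$ give $W\le-\int\inner{x}{x-x^\dagger}d\mu$. Hence $u^\star\le-\frac12\inner{x^\dagger}{\bar x-x^\dagger}\le0$, since $\bar x\in Z^\star$.

\emph{Step 2: $\omega^2<2\kappa<\infty$.} Take $c=2\kappa-\omega^2$ and a certificate $(z^l,w^l)$ for $x_\kappa$. By Lemma~\ref{lem:first}(1),
\begin{align*}
\int\inner{\bar w^l}{F-F(z^l)}\,d\mu&=\inner{\bar w^l}{F(\bar x)-F(z^l)}\\
&\le\kappa\inner{z^l}{\bar x-z^l}+\eta_l .
\end{align*}
Moreover, $\dist(F(x),V)\le\omega\|x-x_\kappa\|$ on $Y$. Apply Lemma~\ref{lem:second} with $\phi=1$ and let $l\to\infty$, which is justified by~\eqref{eq:xi}. This yields
\[
\Av[Q_k(x_\kappa)]\le\kappa\inner{x_\kappa}{\bar x-x_\kappa}+\frac{\omega^2}{2}\int\|x-x_\kappa\|^2d\mu .
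\]
By~\eqref{eq:slow}, $W\le-\frac c2\int\|x-x_\kappa\|^2d\mu$, and~\eqref{eq:master} gives $u^\star\le0$.

\emph{Step 3: a dissipation bound for $\kappa=\omega=0$.} For a stationary pair $(z',w')$ and $s\ge0$, let
\begin{equation}\label{eq:chi}
\chi(x):=s\,\Phi_{z',w'}(x)-\tfrac12s^2\|w'\|_{L^2}^2 .
\end{equation}
We claim that, for every $c>0$, $x^\star\in Z_0$ and Lipschitz $\phi\ge0$,
\begin{equation}\label{eq:diss}
\Av[\phi_kQ_k(x^\star)]\le-\int\phi\chi\,d\mu .
\end{equation}
Let $(z,w)$ be a stationary pair with $\Phi_{z,w}\ge-\eta$ on $Z^\star$. By stationarity, Young's inequality and~\eqref{eq:energy},
\begin{multline*}
\E\inner{w_1-w_0}{w_1'}+\E\inner{w_1'-w_0'}{w_1}\\
=\E\inner{w_1-w_0}{w_1'-w_0'}\le-\inner{\bar w}{f}-\inner{\bar w'}{f'} .
\end{multline*}
The second expectation is at least $-\inner{\bar w}{f'}$, because $\inner{\rho_0'}{w_1}\le0$. Also, $\inner{\bar w}{f'-f}=-\Phi_{z,w}(z')\le\eta$. Therefore $\E\inner{w_1-w_0}{w_1'}\le\eta-\inner{\bar w'}{f'}$. Since $\inner{\hat r_k}{w'_{k+1}}\le0$, Lemmas~\ref{lem:rules} and~\ref{lem:first}(2) now give
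\[
\Av[\phi_k\inner{e_k}{w'_{k+1}}]\le\int\phi\,(\eta-\Phi_{z',w'})\,d\mu .
\]
By Lemma~\ref{lem:first}(4), the right-hand side in Lemma~\ref{lem:second} is at most $\eta\int\phi\,d\mu$. Combining both bounds with
\[
-\tfrac12\|e_k\|^2\le s\inner{e_k}{w'_{k+1}}+\tfrac12s^2\|w'_{k+1}\|^2,
\]
we obtain $\Av[\phi_kQ_k(z)]\le\int\phi\,((1+s)\eta-\chi)\,d\mu$. Letting $(z,w)$ run through a certificate for $x^\star$ and using~\eqref{eq:xi} proves~\eqref{eq:diss}.

\emph{Step 4: conclusion for $\kappa=\omega=0$.} Fix $\delta>0$. By~\eqref{eq:Zk}, at each point of $Z^\star\setminus Z_0$ some function~\eqref{eq:chi}, with $s$ small, is positive. By compactness, there are finitely many such functions, including the zero function, whose maximum $\chi^\star$ satisfies
\begin{equation}\label{eq:cover}
\tfrac12\dist(x,Z_0)^2\le\delta+\chi^\star(x)/c\quad\forall x\in Z^\star
\end{equation}
for some $c>0$. These choices do not involve $\Av$, so we may define $\Av$ with this $c$.

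Take a finite Lipschitz partition of unity on $A$. For each member $\phi$, pick $x_\phi\in\supp\phi$, and apply~\eqref{eq:diss} with $x^\star=\Pi_{Z_0}(x_\phi)$ and with a function $\chi$ of the finite family that attains $\chi^\star(x_\phi)$. Sum over $\phi$ and let the diameters of the supports tend to zero. By~\eqref{eq:xi} and uniform continuity of $F\circ\Pi_{Z_0}$ and of each $\chi$,
\[
\Av\big[Q_k(\Pi_{Z_0}(x^k))\big]\le-\int\chi^\star d\mu .
\]
Inequality~\eqref{eq:slow} holds pathwise, so we may insert $z=\Pi_{Z_0}(x^k)$. As $\dist(x^{k+1},Z_0)\le\|x^{k+1}-z\|$, we get $W\le-\int\chi^\star d\mu$. Since $\supp\mu\subseteq Z^\star$, \eqref{eq:master} and~\eqref{eq:cover} give $u^\star\le\delta$, and $\delta$ was arbitrary.
\end{proof}

\begin{remark}[Parameters]\label{rem:par}
Let $\alpha_k=\alpha_0(k+1)^{-a}$ and $\varepsilon_k=\varepsilon_0(k+1)^{-b}$, with positive constants and $a+\min\{a,b\}\le1$. The selected set is $\{x^\dagger\}$ if $b<a$, $\{x_{\varepsilon_0/\alpha_0}\}$ if $b=a$, and $Z_0$ if $b>a$. It is also $Z_0$ for $\varepsilon_k\equiv0$ and $a\le\frac12$. The range $\frac12<a<1$, $b<1-a$ of \cite{TH} lies in the first regime. There, monotonicity of $\varepsilon_k$ replaces the usual bound on $|\varepsilon_{k+1}-\varepsilon_k|$, as it does in continuous time \cite{CPS}.
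\end{remark}

\begin{remark}[The threshold]
The condition $\omega^2<2\kappa$ has the best possible constant. Let $F(x)=\omega(x_2,-x_1)$ with $\omega>0$ and $A=[-1,1]^2$, and let all coupling constraints hold strictly on $A$. Then $Z^\star=V=\{0\}$, $Y=A$, and the rotation modulus is $\omega$. Moreover, $\|y^k\|^2=((1-\alpha_k\varepsilon_k)^2+\omega^2\alpha_k^2)\|x^k\|^2$. If $2\kappa<\omega^2$, this factor is positive and eventually exceeds $1$, so no run with $x^0\ne0$ converges to $0$.
\end{remark}

\begin{remark}[Constant prices]
If $F$ is constant on $Z^\star$, then~\eqref{eq:Zk} and Theorem~\ref{thm:prices}(1) give $Z_0=Z^\star$ and $x_\kappa=x^\dagger$. This covers games with a convex potential, by (F1), and both numerical examples of \cite{TH}, where $F$ vanishes on $Z^\star$. The selection by prices therefore does not occur in convex minimization.
\end{remark}

\section{Examples}\label{sec:examples}

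Both examples are treated analytically, with $p_i=1/m$. In both, $F$ is affine with a skew-symmetric Jacobian.

\subsection{Equilibrium selection by inactive constraints}

\begin{example}[A shared resource]\label{ex:two}
Two players with $A=[0,1]^2$ have costs $J_1(x)=x_1(x_2-2)$ and $J_2(x)=-x_2(x_1+1)$. They share the capacity $g_1(x)=x_1+x_2-1\le0$. The constraints $g_2,\ldots,g_m$ satisfy (A2) and hold strictly on all of $A$, so they have no effect on the game.
\end{example}

Each point $(u,1-u)$, $u\in[0,1]$, is a v-GNE with price $\lambda_1=1+u$. By Lemma~\ref{lem:structure}(1), this segment equals both $Y$ and $Z^\star$, so that $\omega=0$ and $\cP=\{1\}$. By Theorems~\ref{thm:prices}(3) and~\ref{thm:main}, the limit minimizes
\[
\kappa\big(u^2+(1-u)^2\big)+2(m-1)(1+u)^2 .
\]
For finite $\kappa$ with $\kappa+m>1$, the first player thus receives
\[
u=\frac{[\kappa-2(m-1)]_+}{2(\kappa+m-1)} .
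\]
Take $\alpha_k=\varepsilon_k=(k+1)^{-1/3}$. These sequences meet all step-size conditions of \cite[Thm.~6]{TH} except $\sum_k\alpha_k^2<\infty$. For $m=1$, the iterates converge to $x^\dagger=(\frac12,\frac12)$. For every $m\ge2$, they converge to $(0,1)$, which has the lowest price and maximum norm. The first player obtains a positive share only if $\kappa>2(m-1)$, so the regularization needed to offset the sampling grows linearly with the number of constraints.

\subsection{Non-orthogonal constraints}

\begin{example}[A vanishing price]\label{ex:three}
Let $A=[-1,1]^2\times[0,1]$, $g(x)=(x_1,\ x_1+x_2,\ x_3-2)$ and $J_\nu(x)=x_\nu F_\nu(x)$, where
\[
F(x)=(-1-2x_3,\ -x_3,\ 2x_1+x_2).
\]
\end{example}

Each point $(0,0,u)$, $u\in[0,1]$, is a v-GNE with $(\lambda_1,\lambda_2)=(1+u,u)$. As before, this segment equals $Y$ and $Z^\star$, and $\cP=\{1,2\}$. By~\eqref{eq:sigma2}, $\sigma^2=2+2u+4u^2$. The origin thus minimizes the norm, $\sigma$, and each price separately. Nevertheless, it is not selected for any finite $\kappa$.

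To see this, fix an integer $N>\kappa+9$, and let $u=3^{-N}$ and $z=(0,0,u)$. Then $z\in Z^t$ for small $t$, so there is a stationary pair $(z,w)$. Comparing the coefficients of $d_1$ and $d_2$ in $\E\rho_k=-f$ gives
\[
\E[\inner{d_1}{w_k-f}]_+=3(1+u),\quad \E[\inner{d_2}{w_k-f}]_+=6u .
\]
Since $\inner{d_1}{-f}=1+2u$, the first identity implies $\inner{d_1}{\bar w}\le3$. The event $i_0=\cdots=i_{N-1}=3$ has probability $3^{-N}$ and is independent of $w_0$, and on it $w_N=w_0-Nf$. As $\inner{d_2}{-f}\ge1$, the second identity with $k=N$ yields $6u\ge3^{-N}(\inner{d_2}{\bar w}+N)$, i.e., $\inner{d_2}{\bar w}\le6-N$. Hence
\[
\Phi_{z,w}(0)=-u\big(\kappa u+\inner{d_1+d_2}{\bar w}\big)\ge u(N-\kappa-9)>0,
\]
and $0\notin Z_\kappa$. By Theorems~\ref{thm:prices}(1) and~\ref{thm:main}, the iterates converge to one deterministic v-GNE with $\lambda_2>0$. Orthogonality therefore cannot be dropped from Theorem~\ref{thm:prices}(3).

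\section{Conclusion}

In a monotone game, drawing one constraint per iteration is itself an equilibrium selection rule. It favors low shadow prices, weighted by the sampling probabilities, and it competes with Tikhonov regularization when $\varepsilon_k$ is of the order of $\alpha_k$. We identified the resulting limit for nonlinear convex constraints and proved mean-square convergence to it. We do not know whether the factor $2$ in Theorem~\ref{thm:prices} is optimal; Example~\ref{ex:three} shows only that it cannot be replaced by $1$. Convergence rates and almost sure convergence are not addressed here.

\section*{Declaration of Generative AI Use}

The results, proofs and text of this paper were produced by Claude (Anthropic).

\appendix
\section*{Proof of Lemma~\ref{lem:structure}}

1) Choose $z\in Z^\star$ and $\lambda\in\Lambda(z)$ with $\lambda_j>0$, and let $x\in Y$. For every index $l$, convexity and complementarity give $\lambda_l\inner{\nabla g_l(z)}{x-z}\le\lambda_lg_l(x)\le0$. The left-hand sides sum to
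\[
-\inner{F(z)}{x-z}\ge-\inner{F(x)}{x-z}=0 .
\]
Hence they all vanish, and $g_j(x)=\inner{\nabla g_j(z)}{x-z}=0=g_j(z)$. By (F1), $\nabla g_j(x)=\nabla g_j(z)=:d_j$.

2) Let $\bar F:=\int F\,d\mu$. Since $\inner{F(x)}{x-\bar x}=0$ on $Y$, (A1) gives, for all $u$ in a neighborhood of $\bar x$,
\[
0\le\int\inner{F(x)-F(u)}{x-u}\,d\mu=\inner{\bar F-F(u)}{\bar x-u}.
\]
Taking $u=\bar x-se$ and letting $s\downarrow0$, we get $\inner{\bar F-F(\bar x)}{e}\ge0$ for every $e\in\R^n$, so $\bar F=F(\bar x)$. Measures carried by two points of the convex set $Z^\star$ show that $F$ is affine on it.

3) If $\cP=\emptyset$, any $\hat z\in Z^\star$ will do. Otherwise, choose for each $j\in\cP$ a v-GNE and a price vector with $\lambda_j>0$. Let $\hat z$ and $\hat\lambda$ be the arithmetic means of these points and of these vectors. By 1) and 2), $\hat\lambda\in\Lambda(\hat z)$, and $\hat\lambda_j>0$ for all $j\in\cP$.
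\hfill$\blacksquare$

\end{document}
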